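# LIMITS OF SMOOTH EXTENSION FOR MATHEMATICAL PROGRAMMING WITH SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order calculus of set functions of Chou, Hsia and Lee is shown not to be the restriction of the calculus of $C^2$ functionals on $L_p$ for any $p<2$. On a separable atomless probability space, a smooth convex set function is constructed which agrees near no set with a $C^{1,\alpha}$ functional on $L_p$ when $1\le p<1+\alpha\le2$. This range of exponents is exact. For set functions with derivatives of orders $1,\dots,k$ bounded by 1, extension to step functions on $n$ equal cells with values in $[-\varepsilon,1+\varepsilon]$ requires, in the worst case, $L_p$ curvature of exact order $1+\varepsilon^{k-1}n^{2/p-1}$. Here $k,n\ge2$, $1\le p\le2$ and $0<\varepsilon\le1/(4k)$. A consequence for the reformulation of convex programs is also given.

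## 1. Introduction

Let $(X,\mathscr A,\mu)$ be an atomless probability space with $L_1(\mu)$ separable. We are concerned with programs

$$\text{Min } F(\Omega)\quad\text{subject to } G_i(\Omega)\le0,\quad i=1,\dots,l, \tag{1}$$

in which the unknown is a set $\Omega\in\mathscr A$. Morris [11] developed their first order theory, and Chou, Hsia and Lee [7] introduced second derivatives and second order conditions.

The domain of these problems contains no line segments. Lemma 3 of [7] compensates for this by producing sequences of sets along which $F$ has the Taylor expansion that a functional would have on a segment. It is also observed in [7] that a differentiable functional $\Phi$ on $L_1$ gives a differentiable set function $\Phi(\chi_\Omega)$. The strongest improvement of that lemma would be a converse at second order, namely that a sufficiently smooth set function is the restriction of a $C^2$ functional on $L_1$. Problem (1) could then be handed over to the theory of smooth programs in Banach spaces, such as that of Maurer and Zowe [9], on which the sufficient conditions of [7] are modelled. The choice of $L_1$ matters, because the coercivity assumed in [7], as in bang-bang control [6], is measured in that norm.

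Our aim is to find how far such an improvement can go. Section 2 gives the definitions and the extensions that do exist. Section 3 contains the main results, which are the matching obstructions.

(a) On a mesh of $n$ equal cells, letting the variables leave $[0,1]$ by a small margin $\varepsilon$ costs worst-case $L_p$ curvature of order $1+\varepsilon^{k-1}n^{2/p-1}$, when $k\ge2$ derivatives are bounded by 1 and $1\le p\le2$ (Theorem 2 and Corollary 1). For $p=1$ and $k=2$ the order is $1+\varepsilon n$.

(b) There is a smooth, convex, $w^*$-continuous set function which has no $C^2$ extension to $L_p$, $p<2$, near any set. More precisely, for $0<\alpha\le1$, local $C^{1,\alpha}$ extensions to $L_p$ exist for all smooth set functions exactly when $p\ge1+\alpha$ (Theorem 3 and Corollary 2).

Section 4 shows that replacing the constraint by equivalent inequalities does not help. We give a regular convex program satisfying the sufficient condition of [7]. Its feasible region cannot be described near the solution by finitely many $C^2$ inequalities in $\chi_\Omega\in L_p$, $p<2$, unless an active one has zero derivative.

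The closest earlier work is of two kinds. Extensions of set functions to $[0,1]$-valued functions are classical in game theory [2], [10], [12], and we use Owen's multilinear extension [12]. Our obstructions concern what happens beyond $[0,1]$. In Banach space theory, the same threshold $p$ governs the smoothness of bump functions on $L_p$ for $p<2$ [5], and the absence of smooth bumps makes Whitney's extension theorem fail for suitably chosen subsets [3, Section 6]. That argument does not apply to $\mathscr A$. The distance from a fixed set is affine in $\chi_\Omega$, so $\mathscr A$ has bump functions which extend to $C^\infty$ functionals on $L_1$. We use instead dependent rounding [1], [14], Gilbert's construction of codes [8], and the principle that noise hides the message of a code whose rate is too high [13], [15]. To our knowledge the results of Sections 3 and 4 are new.

## 2. Extensions of twice differentiable set functions

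Sets are identified modulo null sets, so that $\rho(\Omega,\Omega')=\mu(\Omega\,\Delta\,\Omega')$ is a complete separable metric. We write $\langle f,h\rangle=\int fh$. A set function $F$ is $w^*$-continuous if $F(\Omega_n)\to F(\Omega)$ whenever $\chi_{\Omega_n}\to\chi_\Omega$ in the weak\* topology of $L_\infty$.

**DEFINITION 1** [7]. *$F$ is twice differentiable at $\Omega_0$ if there are $DF_{\Omega_0}\in L_1(\mu)$ and a symmetric $D^2F_{\Omega_0}\in L_1(\mu\times\mu)$ such that, with $h=\chi_\Omega-\chi_{\Omega_0}$,*

$$F(\Omega)=F(\Omega_0)+\langle DF_{\Omega_0},h\rangle+\langle D^2F_{\Omega_0},h\otimes h\rangle+o[\rho^2(\Omega,\Omega_0)], \tag{2}$$

*the quadratic term being $w^*$-continuous and $o[\rho(\Omega,\Omega_0)]$.*

The last two requirements hold for every bounded kernel. For the $w^*$-continuity, approximate the kernel in $L_1$ by finite sums of products. We denote by $\mathscr B$ the class of everywhere twice differentiable $F$ for which $\|DF_\Omega\|_\infty$ and $\|D^2F_\Omega\|_\infty$ are bounded independently of $\Omega$.

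We measure higher derivatives by differences. Put $\partial_PF(\Omega)=F(\Omega\cup P)-F(\Omega\setminus P)$.

**DEFINITION 2.** *Let $[F]_k$ be the least constant such that*

$$|\partial_{P_1}\cdots\partial_{P_k}F(\Omega)|\le[F]_k\,\mu(P_1)\cdots\mu(P_k)$$

*for all $\Omega$ and all disjoint $P_1,\dots,P_k$. A function $F\in\mathscr B$ is smooth if $[F]_k<\infty$ for every $k\ge1$. It is convex if $F(\Omega)\ge F(\Omega_0)+\langle DF_{\Omega_0},\chi_\Omega-\chi_{\Omega_0}\rangle$ for all $\Omega,\Omega_0$.*

This convexity is the global form of [7, Definition 3]. For disjoint $P,P'$ the operators $\partial_P,\partial_{P'}$ commute, and

$$\partial_{P\cup P'}F(\Omega)=\partial_PF(\Omega\cup P')+\partial_{P'}F(\Omega\setminus P). \tag{3}$$

Hence $[F]_k$ is determined by sets $P_i$ of arbitrarily small measure. Passing from $\Omega$ to $\Omega'$ through $\Omega\cap\Omega'$ shows that $F$ is Lipschitz with constant $[F]_1$. Likewise $\partial_PF$, which depends only on $\Omega\setminus P$, is Lipschitz with constant $[F]_2\mu(P)$.

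**DEFINITION 3.** *A functional $\Phi$ on $U\subset L_1$ extends $F$ if $\Phi(\chi_\Omega)=F(\Omega)$ whenever $\chi_\Omega\in U$. For convex $U$, $u,v\in U$ and $0\le\lambda\le1$, put*

$$J\Phi(u,v;\lambda)=(1-\lambda)\Phi(u)+\lambda\Phi(v)-\Phi((1-\lambda)u+\lambda v).$$

*For $A,B\ge0$, we say that $\Phi$ has curvature at most $(A,B)_p$ if always*

$$|J\Phi(u,v;\lambda)|\le\lambda(1-\lambda)\big(A\|u-v\|_p^2+B\|u-v\|_2^2\big). \tag{4}$$

**REMARKS.** (i) For a $C^2$ functional on an open convex set, (4) says that $|\Phi''(u)(h,h)|\le2(A\|h\|_p^2+B\|h\|_2^2)$.

(ii) For $0<\alpha\le1$, $C^{1,\alpha}$ means Fréchet differentiable with $\alpha$-Hölder derivative. A $C^2$ functional is locally $C^{1,1}$.

(iii) We write $K[a,b]=\{u\in L_1: a\le u\le b\}$. The members of $K[a,b]$ which are constant on the cells of a fixed partition of $X$ into $n$ sets of equal measure form $K_n[a,b]$.

**LEMMA 1.** *Let $F\in\mathscr B$ and $\|D^2F_\Omega\|_\infty\le M$ for all $\Omega$. Then $[F]_2\le2M$, $[F]_1<\infty$, and*

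$$\begin{aligned}\|DF_{\Omega'}-DF_\Omega\|_\infty&\le2M\rho(\Omega,\Omega'),\\ |F(\Omega')-F(\Omega)-\langle DF_\Omega,\chi_{\Omega'}-\chi_\Omega\rangle|&\le2M\rho^2(\Omega,\Omega').\end{aligned} \tag{5}$$

**PROOF.** We use Goursat's bisection argument. Suppose $|\partial_P\partial_{P'}F(\Omega)|\ge c\mu(P)\mu(P')>0$ with $P,P'$ disjoint. Halve $P$ and $P'$, apply (3), and keep the largest of the four terms. Repetition gives triples $P_\nu,P'_\nu,\Omega_\nu$ satisfying the same inequality, with the measures halved at each step and $\Omega_{\nu+1}\Delta\,\Omega_\nu\subset P_\nu\cup P'_\nu$.

The $\Omega_\nu$ converge to a set $\Omega_\infty$, and the four sets occurring in the $\nu$th difference lie within $O(2^{-\nu})$ of it. By (2),

$$\partial_{P_\nu}\partial_{P'_\nu}F(\Omega_\nu)=2\int_{P_\nu\times P'_\nu}D^2F_{\Omega_\infty}+o(4^{-\nu}).$$

Thus $c\le2M$, and $[F]_2\le2M$.

Since $\partial_PF(\Omega)=\int_PDF_\Omega+o(\mu(P))$, it follows that

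$$\Big|\partial_PF(\Omega')-\int_PDF_\Omega\Big|\le2M\mu(P)\rho(\Omega,\Omega')+o(\mu(P)) \tag{6}$$

for fixed $\Omega$, uniformly in $\Omega'$. Hence $[F]_1\le\|DF_\Omega\|_\infty+2M$. For the first part of (5), insert $\partial_PF(\Omega')=\int_PDF_{\Omega'}+o(\mu(P))$ in (6) and sum over fine partitions of an arbitrary set. For the second part, cut $\Omega\setminus\Omega'$ and $\Omega'\setminus\Omega$ into small pieces, switch them one at a time, and apply (6) at each step. *Q.E.D.*

The next theorem gives the upper bounds against which Section 3 is to be compared. Its first part is an application of a known extension theorem.

**THEOREM 1.** *Let $F\in\mathscr B$.*

(i) *For $1<p\le2$, $F$ has a $C^{1,p-1}$ extension $\Phi$ to $L_p$ with $\Phi'(\chi_\Omega)=DF_\Omega$.*

(ii) *If $k\ge2$, $[F]_k<\infty$ and $0<\varepsilon\le1/(4k)$, then $F$ has an $L_1$-Lipschitz extension to $K[-\varepsilon,1+\varepsilon]$ with curvature at most*

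$$\big(2^k[F]_2,\ 3\varepsilon^{k-1}[F]_k\big)_1 .$$

**PROOF.** (i) We use the theorem of Azagra and Mudarra [4, Theorem 1.9], with its hypothesis in Whitney's form. Let a Banach space have modulus of smoothness of power type $1+\alpha$. Let $f$ and $g$ be maps from a subset into the reals and the dual space, respectively, such that

$$\|g(y)-g(x)\|\le C\|y-x\|^\alpha,\qquad|f(y)-f(x)-g(x)(y-x)|\le C\|y-x\|^{1+\alpha}.$$

Then $(f,g)$ is the restriction of $(\Phi,\Phi')$ for some $C^{1,\alpha}$ functional $\Phi$ on the whole space.

The space $L_p$ has power type $p$. Since $\rho(\Omega,\Omega')=\|\chi_\Omega-\chi_{\Omega'}\|_p^p\le1$, the hypothesis with $\alpha=p-1$ follows from (5).

(ii) First fix a finite partition $E_1,\dots,E_n$ and identify $x\in R^n$ with $\sum x_i\chi_{E_i}$. Let $f$ be the multilinear polynomial which agrees with $F$ on $\{0,1\}^n$. On $[0,1]^n$ a mixed partial derivative of $f$ with distinct indices is an average of differences of $F$. One with a repeated index vanishes. Therefore

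$$|f_{i_1\cdots i_j}|\le[F]_j\,\mu(E_{i_1})\cdots\mu(E_{i_j})\quad\text{on }[0,1]^n. \tag{7}$$

Let $S_tx=(1-t)x+t/2$ and $t_j=2j\varepsilon$. On $[0,1]^n$ define

$$R(x)=\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\frac{f(S_{t_j}x)}{1-t_j},\qquad g=f-R.$$

The formula for $g$ involves only $j\ge1$. For these $j$ the map $S_{t_j}$ sends $[-\varepsilon,1+\varepsilon]^n$ into $[0,1]^n$, and we regard $g$ as defined on the larger cube. By (7), both $R$ and $g$ have curvature at most $(2^{k-2}[F]_2,0)_1$ on their domains.

Up to sign, $\partial R/\partial x_i$ is the difference of order $k-1$ and step $2\varepsilon$ of $t\mapsto f_i(S_tx)$. The derivative of order $k-1$ of this function is bounded by $2^{1-k}[F]_k\mu(E_i)$. Hence $R$ is $L_1$-Lipschitz with constant $\varepsilon^{k-1}[F]_k$.

Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, continued by constants, and apply $\phi$ coordinatewise. Since $|\phi'|\le3/2$ and $\phi'$ is 6-Lipschitz,

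$$\|\phi(x)-\phi(y)\|_1\le\tfrac32\|x-y\|_1,\qquad\|J\phi(x,y;\lambda)\|_1\le3\lambda(1-\lambda)\|x-y\|_2^2.$$

The function $g+R\circ\phi$ agrees with $f$ on $\{0,1\}^n$, and

$$|J(R\circ\phi)(x,y;\lambda)|\le|JR(\phi(x),\phi(y);\lambda)|+\varepsilon^{k-1}[F]_k\|J\phi(x,y;\lambda)\|_1 .$$

As $2^{k-2}(1+9/4)\le2^k$, the function $g+R\circ\phi$ has the asserted curvature. By (7) its $L_1$-Lipschitz constant is bounded independently of the partition.

Now take increasing finite partitions whose unions of cells are dense in $\mathscr A$, and compose the functions just constructed with the corresponding conditional expectations. Conditional expectation is linear, preserves $K[-\varepsilon,1+\varepsilon]$, and contracts both norms. We obtain an equi-Lipschitz sequence with the same curvature bound and value $F(\emptyset)$ at $0$. By separability a subsequence converges pointwise. Its limit agrees with $F$ on a dense family of sets, hence on all sets. *Q.E.D.*

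## 3. Lower bounds for extensions

Suppose that values slightly above 1 are permitted. We can then delete a small fraction of the cells of a set at random and raise the remaining ones so as to preserve the mean. A functional of small curvature hardly changes on average, although the deletion destroys a great deal of information. The following lemma makes this conflict precise.

**LEMMA 2.** *Let $q\ge22$ and $d\ge1$ be integers, and put*

$$r=8d,\qquad m=qr,\qquad b=q/(q-1).$$

*Let $Z,E_1,\dots,E_{2m}$ be disjoint sets with $\mu(E_i)=s/(2m)>0$. Write $E_I=\bigcup_{i\in I}E_i$ and*

$$Q=\Big\{\chi_Z+\sum x_i\chi_{E_i}:0\le x_i\le b\Big\},\qquad w_T=\chi_Z+b\chi_{E_T}\quad(|T|=m-r).$$

*There are a nonempty family $\mathscr C$ of sets $Z\cup E_I$ with $|I|=m$, at mutual distances at least $s/(8q)$, and signs $\sigma_C$, at least half of them positive, such that*

$$\Lambda(F)=\frac1{|\mathscr C|}\sum_{C\in\mathscr C}\sigma_CF(C)$$

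*has the following property. Suppose that $\Phi$ extends $F$ to $Q$, that $\beta,\eta\ge0$, and that*

$$|J\Phi(u,v;\lambda)|\le\beta\lambda(1-\lambda)\|u-v\|_2^2+\eta$$

*whenever $u,v\in Q$ differ on at most two cells. Then*

$$|\Lambda(F)|\le\frac{\beta s}{q}+m\eta+q^{-2d}\max_T|\Phi(w_T)|. \tag{8}$$

**PROOF.** For $|I|=m$ let $\pi_I$ be the uniform distribution on the subsets of $I$ of size $m-r$. We first show that

$$\Big|F(Z\cup E_I)-\sum_T\pi_I(T)\Phi(w_T)\Big|\le\frac{\beta s}q+m\eta. \tag{9}$$

Order $I$ uniformly at random and start at $\chi_{Z\cup E_I}$. The sum of the coordinates is $m=(m-r)b$, and it will be preserved. So if one coordinate lies in $(0,b)$, at least two do. Take the first two, and consider the maximal segment $[u,v]$ in $Q$ through the current point $z$ along which only these two vary, with constant sum. Write $z=(1-\lambda)u+\lambda v$. Move to $u$ with probability $1-\lambda$ and to $v$ with probability $\lambda$.

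Each step fixes another coordinate at $0$ or $b$. After at most $m$ steps we reach some $w_T$, and by symmetry $T$ has distribution $\pi_I$. In one step the conditional expected increment of $\Phi$ is $J\Phi(u,v;\lambda)$, and that of $\|z\|_2^2$ is $\lambda(1-\lambda)\|u-v\|_2^2$. The total increment of $\|z\|_2^2$ is

$$\frac s{2m}\big((m-r)b^2-m\big)=\frac s{2(q-1)}\le\frac sq .$$

Summing over the steps proves (9).

Next choose a maximal family $\mathscr I$ of $m$-element subsets of $\{1,\dots,2m\}$ such that $|I\setminus I'|>d$ for distinct members, and let $\mathscr C=\{Z\cup E_I:I\in\mathscr I\}$. Its mutual distances exceed $ds/m=s/(8q)$. Given $I$, the number of $I'$ with $|I\setminus I'|\le d$ is

$$\sum_{j\le d}\binom mj^2\le\Big(\frac{em}d\Big)^{2d}=(8eq)^{2d}\le q^{4d},$$

because $8e<22$. Maximality gives $|\mathscr I|\ge q^{-4d}\binom{2m}m$.

For independent uniform signs put $\nu=|\mathscr I|^{-1}\sum_I\sigma_I\pi_I$. The expectation of $\sum_T\nu(T)^2$ is $|\mathscr I|^{-1}\binom mr^{-1}$. Fix signs for which the sum does not exceed its expectation, reversing all of them if necessary so that at least half are positive. There are at most $\binom{2m}m$ sets $T$, and $\binom mr\ge q^{8d}$. By the Cauchy–Schwarz inequality,

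$$\Big(\sum_T|\nu(T)|\Big)^2\le\binom{2m}m|\mathscr I|^{-1}\binom mr^{-1}\le q^{-4d}.$$

By (9), $\Lambda(F)$ differs from $\sum_T\nu(T)\Phi(w_T)$ by at most $\beta s/q+m\eta$. This gives (8). *Q.E.D.*

In contrast, a smooth convex set function can take arbitrary values in $[0,1]$ on a separated family. Fix a convex $C^\infty$ function $\psi$ on the real line which vanishes on $(-\infty,0]$ and has $\psi(1)=1$. Let $\kappa_j=\max_{t\le1}|\psi^{(j)}(t)|$.

**LEMMA 3.** *Let $\mathscr C\subset\mathscr A$ have mutual distances at least $4\delta>0$, and let $0\le\theta_C\le1$. Then*

$$H(\Omega)=\sum_{C\in\mathscr C}\theta_C\,\psi\big(1-\rho(\Omega,C)/\delta\big)$$

*is smooth and convex, with $0\le H\le1$, $H(C)=\theta_C$ and $[H]_j\le\kappa_j\delta^{-j}$. In its expansion* (2) *the quadratic term is nonnegative and the remainder is $O(\rho^3)$ uniformly. If only finitely many $\theta_C$ exceed any given positive number, then $H$ is $w^*$-continuous.*

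**PROOF.** With $e_C=1-2\chi_C$ we have $\rho(\Omega,C)=\mu(C)+\langle e_C,\chi_\Omega\rangle$. Thus each summand is a convex $C^\infty$ function of one integral. Its first and second derivatives are

$$-\theta_C\delta^{-1}\psi'\,e_C\qquad\text{and}\qquad\tfrac12\theta_C\delta^{-2}\psi''\,e_C\otimes e_C,$$

where $\psi'$ and $\psi''$ are evaluated at $1-\rho(\Omega,C)/\delta$. Its $j$th differences satisfy the stated bound, since $|e_C|=1$ and the argument of $\psi$ never exceeds 1.

On an open ball of radius $\delta$, at most one summand is not identically zero. This gives the values of $H$, its membership of $\mathscr B$, the sign of the quadratic term and, by (3), the bound on $[H]_j$. It also gives the remainder estimate for $\rho<\delta$. For $\rho\ge\delta$ that estimate holds because all the terms are bounded. Convexity follows by adding the inequalities for the summands. Under the last hypothesis, $H$ is a uniform limit of finite sums of $w^*$-continuous functions. *Q.E.D.*

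**THEOREM 2 (Lower Bound for the Curvature).** *For each $k\ge2$ there is $c_k>0$ with the following property. If $0<\varepsilon\le1$ and $n\ge400/\varepsilon$, there is a smooth convex $F$ with $[F]_1,\dots,[F]_k\le1$ such that every extension of $F$ to $K_n[0,1+\varepsilon]$ with curvature at most $(A,B)_p$, $1\le p\le2$, satisfies*

$$An^{1-2/p}+B\ge c_k\varepsilon^{k-1}.$$

**PROOF.** Put $q=\lceil1/\varepsilon\rceil+21\le23/\varepsilon$ and $d=\lfloor n/(16q)\rfloor\ge1$. Apply Lemma 2 with $Z=\emptyset$ to $16dq$ of the $n$ cells. Then

$$b\le1+\varepsilon,\qquad n\le32dq,\qquad\tfrac12\le s\le1.$$

Let $H$ be given by Lemma 3 with $\delta=s/(32q)$ and $\theta_C=(1+\sigma_C)/2$. Set $\kappa=\max_{1\le j\le k}\kappa_j$ and $F=\delta^kH/\kappa$. Then $[F]_j\le1$ for $1\le j\le k$, and $\Lambda(F)\ge\delta^k/(2\kappa)$.

Let $\Phi$ be an extension as in the statement, and put $\beta=2An^{1-2/p}+B$. If $h$ is supported on two cells, Hölder's inequality gives $\|h\|_p^2\le2n^{1-2/p}\|h\|_2^2$. So Lemma 2 applies with this $\beta$ and $\eta=0$.

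It remains to bound $\Phi(w_T)$. The sets $\emptyset$ and $E_T$ are at distance at least $s/(2q)>\delta$ from every member of $\mathscr C$, so $F$ vanishes on them. Hence $J\Phi(0,w_T;1/b)=\Phi(w_T)/b$. Since $A+B\le n\beta$, (4) gives

$$|\Phi(w_T)|\le(1-1/b)\,b^2(A+B)\le2n\beta/q\le64d\beta .$$

Now $64d\,q^{1-2d}\le3$, and (8) yields $\delta^k/(2\kappa)\le4\beta/q$. As $\delta\ge1/(64q)$,

$$\beta\ge\frac{q^{1-k}}{8\kappa\,64^k}\ge\frac{(\varepsilon/23)^{k-1}}{8\kappa\,64^k}.\qquad Q.E.D.$$

Letting $n\to\infty$ with $p=1$ shows that the order $\varepsilon^{k-1}$ in Theorem 1(ii) is best possible. This remains so if the coefficient $2^k$ is replaced by any finite function of $k$ and $\varepsilon$.

**COROLLARY 1.** *Let $k,n\ge2$, $1\le p\le2$ and $0<\varepsilon\le1/(4k)$. Let $A_*$ be the infimum of those $A$ for which every smooth $F$ with $[F]_1,\dots,[F]_k\le1$ has an extension to $K_n[-\varepsilon,1+\varepsilon]$ with curvature at most $(A,0)_p$. Then*

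$$A_*\asymp1+\varepsilon^{k-1}n^{2/p-1},$$

*with constants depending only on $k$.*

**PROOF.** On step functions, $\|h\|_1\le\|h\|_p$ and $\|h\|_2^2\le n^{2/p-1}\|h\|_p^2$. So Theorem 1(ii) gives the upper bound.

For the lower bound, first take $F=\mu^2/2$ and a union of cells $\Omega$ of measure $t\in[1/3,1/2]$. Every extension satisfies

$$J\Phi(0,1;\tfrac12)-J\Phi(\chi_\Omega,1-\chi_\Omega;\tfrac12)=t(1-t)/2\ge1/9,$$

so $A_*\ge2/9$. If $n\ge400/\varepsilon$, Theorem 2 gives in addition $A_*\ge c_k\varepsilon^{k-1}n^{2/p-1}$. Otherwise $\varepsilon^{k-1}n^{2/p-1}\le400$, and the constant bound suffices. *Q.E.D.*

We now construct a single function which is obstructed near every set and for every margin. Put

$$U(\Omega_0,\varepsilon)=\{u\in K[0,1+\varepsilon]:\|u-\chi_{\Omega_0}\|_1<\varepsilon\}.$$

For a functional $\Phi$ on this convex set, let $\eta_\Phi(t)$ be the supremum of $|J\Phi(u,v;\lambda)|$ over all $\lambda$ and all $u,v$ with $\mu\{u\ne v\}\le t$.

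**THEOREM 3 (Nowhere Extendable Set Functions).**

(i) *There is a nonnegative, smooth, convex, $w^*$-continuous $F$ which has no bounded extension $\Phi$ to any $U(\Omega_0,\varepsilon)$ with $\eta_\Phi(t)=O(t^{1+\gamma})$ as $t\to0$ for some $\gamma>0$. In particular, if $1\le p<1+\alpha\le2$, then $F$ has no $C^{1,\alpha}$ extension to an $L_p$-neighborhood of any $\chi_{\Omega_0}$.*

(ii) *There is a smooth convex $F$ which has no bounded extension to any $U(\Omega_0,\varepsilon)$ with $\eta_\Phi(t)=o(t)$. In particular, it has no extension with uniformly continuous derivative to an $L_1$-neighborhood of any $\chi_{\Omega_0}$.*

**PROOF.** Put $\theta_d=1/\log(d+2)$ for (i), and $\theta_d=1$ for (ii). Let $(\Omega_j,q_j)$, $j\ge1$, enumerate all pairs consisting of a member of a countable dense subfamily of $\mathscr A$ and an integer at least 22.

Fix $j$, and write $q=q_j$, $s=1/q$. Take disjoint sets $E,E'$ of measure $s$. Take also sets $N_1,N_2,\dots\subset E'$ at mutual distance $s/2$, for instance independent halves of $E'$. For each $d\ge1$, divide $E$ into $16dq$ equal cells and apply Lemma 2 with

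$$Z=\big(\Omega_j\setminus(E\cup E')\big)\cup N_d.$$

Denote the resulting objects by $Q_{j,d}$, $\mathscr C_{j,d}$ and $\Lambda_{j,d}$.

The whole family $\bigcup_d\mathscr C_{j,d}$ has mutual distances at least $s/(8q)$. Apply Lemma 3 to it with $\delta=s/(32q)$, giving weight $\theta_d$ to the members of $\mathscr C_{j,d}$ with positive sign and weight 0 to the others. We obtain $H_j$, which is $w^*$-continuous in case (i), with

$$\Lambda_{j,d}(H_j)\ge\theta_d/2\quad\text{for all }d. \tag{10}$$

Choose $a_j>0$ so small that the following quantities for $a_jH_j$ are at most $2^{-j}$: its supremum, the uniform bounds on its two derivatives, the constant in its $O(\rho^3)$ remainder, and $[a_jH_j]_k$ for $k\le j$. For every $\xi\in[0,1]^{\mathbb N}$, the function

$$F_\xi=\sum_j\xi_ja_jH_j$$

is then nonnegative, smooth and convex, with nonnegative quadratic term in (2). In case (i) it is also $w^*$-continuous.

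For fixed $j$ consider the set of $\xi$ such that

$$\Lambda_{j,d}(F_\xi)=o(\theta_d)\quad\text{as }d\to\infty. \tag{11}$$

This is a Borel set. By (10) it meets each line parallel to the $j$th axis in at most one point, so its product Lebesgue measure is zero. We can therefore fix $\xi$ such that (11) fails for every $j$. Let $F=F_\xi$.

Suppose that $\Phi$ is an extension of the excluded kind on $U(\Omega_0,\varepsilon)$. Choose $j$ with $\rho(\Omega_j,\Omega_0)+4/q_j<\varepsilon$. A member of $Q_{j,d}$ takes values in $[0,1+\varepsilon]$, and differs from $\chi_{\Omega_j}$ by at most 2, on a set of measure at most $2/q_j$. Thus $Q_{j,d}\subset U(\Omega_0,\varepsilon)$ for all $d$. Lemma 2, with $\beta=0$ and $m=8dq_j$, gives

$$|\Lambda_{j,d}(F)|\le m\,\eta_\Phi\Big(\frac1{q_jm}\Big)+q_j^{-2d}\sup|\Phi|.$$

The right side is $O(d^{-\gamma})$ in case (i) and $o(1)$ in case (ii). In both cases (11) holds, a contradiction.

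Finally, any $L_p$-neighborhood of $\chi_{\Omega_0}$ contains $U(\Omega_0,\varepsilon)$ for small $\varepsilon$. A $C^{1,\alpha}$ functional is bounded there and has $\eta_\Phi(t)=O(t^{(1+\alpha)/p})$. A functional with uniformly continuous derivative in $L_1$ is bounded there and has $\eta_\Phi(t)=o(t)$. *Q.E.D.*

**COROLLARY 2.** *Let $1\le p<\infty$ and $0<\alpha\le1$. Every $F\in\mathscr B$ has a locally $C^{1,\alpha}$ extension to $L_p$ if and only if $p\ge1+\alpha$. The same criterion holds for the class of smooth, convex, $w^*$-continuous set functions.*

**PROOF.** Necessity is Theorem 3(i). For sufficiency use Theorem 1(i), restricting the $L_2$ extension to $L_p$ when $p>2$. *Q.E.D.*

**REMARKS.** (i) In control theory one often differentiates in $L_\infty$ and estimates the second derivative in a weaker norm. Theorem 3(i) excludes this device too for $p<2$. Indeed, a bounded extension to $K[0,1+\varepsilon]$ with curvature at most $(A,0)_p$ would have $\eta_\Phi(t)=O(t^{2/p})$.

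(ii) The measure argument applies equally to $F_0+F_\xi$ for any fixed set function $F_0$. Hence every set function becomes nowhere extendable, in the sense of Theorem 3, after a uniformly small smooth convex perturbation.

## 4. Programs with no smooth reformulation

One might still hope to replace the constraints in (1) by other inequalities, with the same feasible region, which do extend. The following theorem shows that this can force a degenerate constraint.

For a single constraint, a set $\Omega^*$ is regular in the sense of [7], [11] if $G(\Omega^*)+\langle DG_{\Omega^*},\chi_\Omega-\chi_{\Omega^*}\rangle<0$ for some $\Omega$. The sufficient condition [7, Theorem 5] asks for a Lagrangian whose quadratic term at $\Omega^*$ is at least $\gamma\rho^2(\Omega,\Omega^*)$ on nearby feasible sets, for some $\gamma>0$.

**THEOREM 4.** *There is a smooth, convex, $w^*$-continuous $G$ such that $\Sigma=\{\Omega:G(\Omega)=0\}$ is nonempty and every $\Omega^*\in\Sigma$ has the following properties.*

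(i) *$\Omega^*$ is regular. For some smooth convex $F$, it is the unique minimum of $F$ subject to $G\le0$ and satisfies the sufficient condition of* [7, Theorem 5].

(ii) *Let $1\le p<1+\alpha\le2$, and let $\Phi_1,\dots,\Phi_l$ be $C^{1,\alpha}$ near $\chi_{\Omega^*}$ in $L_p$. Suppose that, for $\Omega$ near $\Omega^*$,*

$$G(\Omega)\le0\quad\text{if and only if}\quad\Phi_i(\chi_\Omega)\le0,\ \ i=1,\dots,l.$$

*Then $\Phi_i(\chi_{\Omega^*})=0$ and $\Phi_i'(\chi_{\Omega^*})=0$ for some $i$.*

**PROOF.** Split $X$ into sets $Y$ and $W$ of measure $1/2$. Let $H$ be the function constructed in Theorem 3(i) for the space $W$ with its normalized measure, scaled so that $0\le H\le1/8$. Define

$$G(\Omega)=\mu(\Omega\cap Y)+H(\Omega\cap W)-\tfrac14 .$$

Then $\Sigma$ is nonempty, and $1/8\le\mu(\Omega\cap Y)\le1/4$ on $\Sigma$.

(i) Convexity and $G(\emptyset)<0$ give regularity. Put

$$F(\Omega)=\rho^2(\Omega,\Omega^*)-\langle DG_{\Omega^*},\chi_\Omega-\chi_{\Omega^*}\rangle.$$

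This function is smooth and convex, since $\rho(\Omega,\Omega^*)$ is affine in $\chi_\Omega$. It vanishes at $\Omega^*$, and by convexity of $G$ it is at least $\rho^2(\Omega,\Omega^*)$ on feasible sets. The Lagrangian $F+G$ has zero first derivative at $\Omega^*$. Its quadratic term is at least $\rho^2(\Omega,\Omega^*)$, because that of $G$ is nonnegative.

(ii) Suppose the conclusion fails. After discarding the inactive $\Phi_i$ and shrinking the neighborhood, we may assume that no $\Phi_i'$ vanishes there. Every nearby $\Omega\in\Sigma$ is feasible and is a limit of infeasible sets, obtained by enlarging $\Omega\cap Y$. So some $\Phi_i(\chi_\Omega)$ is zero. These finitely many relatively closed zero sets cover a neighborhood of $\Omega^*$ in $\Sigma$, and one of them has nonempty interior in $\Sigma$.

Thus there are $\Phi=\Phi_i$ and $\Omega_0\in\Sigma$ such that $\Phi(\chi_\Omega)=0$ for all $\Omega\in\Sigma$ near $\Omega_0$, while $g=\Phi'(\chi_{\Omega_0})\ne0$. Put $\tau=(1+\alpha)/p>1$. Taylor's formula gives

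$$\langle g,\chi_\Omega-\chi_{\Omega_0}\rangle=O[\rho^\tau(\Omega,\Omega_0)]\quad\text{as }\Omega\to\Omega_0\text{ in }\Sigma. \tag{12}$$

We first show that $g$ is a nonzero constant on $Y$. Let $Y_-=Y\cap\Omega_0$ and $Y_+=Y\setminus\Omega_0$. Both have measure at least $1/8$. By Lyapunov's convexity theorem, a set $P$ of positive measure has subsets $P_t$ of every small measure $t$ on which $g$ has the same mean as on $P$.

For $P\subset Y_+$ and $P'\subset Y_-$, apply (12) to $(\Omega_0\cup P_t)\setminus P'_t$ and let $t\to0$. The means of $g$ on $P$ and $P'$ are equal, so $g$ is a constant $c$ on $Y$.

Suppose $c=0$, and let $P$ lie in $W\cap\Omega_0$ or in $W\setminus\Omega_0$. Since $H$ is Lipschitz, $\Omega_0\,\Delta\,P_t$ can be returned to $\Sigma$ by a change of measure $O(t)$ within $Y$. By (12) the mean of $g$ on $P$ is zero. This would give $g=0$, so $c\ne0$.

Next fix a small $s_0\in(0,1/16)$, and for $|s|<s_0$ put

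$$v_s=\Big(1-\frac{s_0}{\mu(Y_-)}\Big)\chi_{Y_-}+\frac{s_0+s}{\mu(Y_+)}\chi_{Y_+}.$$

Then $0\le v_s\le1$, $\int v_s=\mu(Y_-)+s$ and $\|v_s-\chi_{Y_-}\|_1\le3s_0$. Let $\Gamma_0=\Omega_0\cap W$. We claim that, if $s_0$ is small enough, then for all $\Gamma\subset W$ near $\Gamma_0$,

$$\Phi(\chi_\Gamma+v_s)=0\quad\text{when }s=H(\Gamma_0)-H(\Gamma). \tag{13}$$

Divide each of $Y_-$ and $Y_+$ into $N$ equal cells, and start from $u=\chi_\Gamma+v_s$. On each cell in turn, replace the current $u$ by a characteristic function having the same integrals against $1$ and $\Phi'(u)$. Lyapunov's theorem permits this.

The $L_1$ distance from $\chi_{\Omega_0}$ does not change, and all the functions lie in $K[0,1]$, so we remain near $\chi_{\Omega_0}$ in $L_p$. Each step changes $\Phi$ by $O(N^{-\tau})$, since the linear term vanishes. The final function is the characteristic function of a member of $\Sigma$ near $\Omega_0$, where $\Phi$ is zero. Hence $\Phi(\chi_\Gamma+v_s)=O(N^{1-\tau})$, and letting $N\to\infty$ proves (13).

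Finally consider $\Psi(u,s)=\Phi(u+v_s)$ for $u\in L_p(W)$. By (13), $\Psi(\chi_{\Gamma_0},0)=0$. For small $s_0$ the derivative $\Psi_s(\chi_{\Gamma_0},0)$ is close to $c$, and so is nonzero. The implicit function theorem gives a locally unique solution $s=\Xi(u)$ of $\Psi=0$. It is $C^{1,\alpha}$ near $\chi_{\Gamma_0}$, because $\Xi'=-\Psi_u/\Psi_s$. By (13) and uniqueness,

$$H(\Gamma)=H(\Gamma_0)-\Xi(\chi_\Gamma)\quad\text{for all }\Gamma\text{ near }\Gamma_0.$$

This is a local $C^{1,\alpha}$ extension of $H$ to $L_p(W)$, contrary to Theorem 3(i). *Q.E.D.*

**REMARK.** The range of exponents in (ii) is exact. If $p\ge1+\alpha$, Theorem 1(i) describes the feasible region by one locally $C^{1,\alpha}$ functional on $L_p$, whose derivative at $\chi_{\Omega^*}$ is $DG_{\Omega^*}\ne0$.

## References

[1] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee", *J. Comb. Optim.* 8 (2004), 307–328.

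[2] R. J. Aumann and L. S. Shapley, *Values of non-atomic games* (Princeton University Press, Princeton, 1974).

[3] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces", *J. Funct. Anal.* 274 (2018), 3003–3032.

[4] D. Azagra and C. Mudarra, "$C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces", *Adv. Math.* 389 (2021), 107928; theorem numbering as in arXiv:1912.13317.

[5] R. Bonic and J. Frampton, "Smooth functions on Banach manifolds", *J. Math. Mech.* 15 (1966), 877–898.

[6] E. Casas, D. Wachsmuth and G. Wachsmuth, "Sufficient second-order conditions for bang-bang control problems", *SIAM J. Control Optim.* 55 (2017), 3066–3090.

[7] J. H. Chou, W.-S. Hsia and T.-Y. Lee, "Second order optimality conditions for mathematical programming with set functions", *J. Austral. Math. Soc. Ser. B* 26 (1985), 284–292.

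[8] E. N. Gilbert, "A comparison of signalling alphabets", *Bell System Tech. J.* 31 (1952), 504–522.

[9] H. Maurer and J. Zowe, "First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems", *Math. Programming* 16 (1979), 98–110.

[10] D. Monderer and A. Neyman, "Values of smooth nonatomic games: the method of multilinear approximation", in *The Shapley value* (ed. A. E. Roth), (Cambridge University Press, Cambridge, 1988), 217–234.

[11] R. J. T. Morris, "Optimal constrained selection of a measurable subset", *J. Math. Anal. Appl.* 70 (1979), 546–562.

[12] G. Owen, "Multilinear extensions of games", *Management Sci.* 18 (1972), P64–P79.

[13] C. E. Shannon, "A mathematical theory of communication", *Bell System Tech. J.* 27 (1948), 379–423, 623–656.

[14] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms", in *Proc. 42nd IEEE Symposium on Foundations of Computer Science* (2001), 588–597.

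[15] A. D. Wyner, "The wire-tap channel", *Bell System Tech. J.* 54 (1975), 1355–1387.
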